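# Accurate Inference Makes Gaussian Process Classifiers Adversarially Robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) classifiers are fitted by approximate inference, and experiments of Patanè et al. (2021) suggest that better inference yields more robust models. We prove a strong form of this for noise-free binary labels. Consider expectation propagation (EP) or variational inference, with an analytic kernel whose amplitude is tuned by marginal likelihood. Under a standard margin condition, $N$ samples give certified adversarial risk $\tilde O(\gamma+N^{-1/2})$ at all radii $\gamma$ simultaneously, without adversarial training. At large amplitudes the bound is $\tilde O(\gamma+1/N)$, which is optimal up to logarithms. Neither ingredient can be dropped. There are fixed distributions on which the Laplace approximation, at every amplitude of at least one, has vanishing test error but adversarial risk close to one at radius $N^{-c}$. EP and variational inference fail in the same way if the amplitude is held fixed. A separation persists when the labels are drawn from the GP prior itself. The positive results rest on a deterministic property: EP nearly maximises the margin at every training point at once, up to a factor of the effective dimension.

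## 1 Introduction

A classifier can predict almost every test label correctly and yet change its decision under tiny perturbations of almost every input (Szegedy et al., 2013). For GP classifiers, Patanè et al. (2021), extending Blaas et al. (2020), developed a branch-and-bound method that detects this at a given test point. With it they made two observations. Models fitted by EP were more robust than those fitted by the Laplace approximation, and robustness improved as the marginal likelihood was optimised. They suggested that accurate posterior estimation brings robustness with it.

There is a reason to expect the opposite. The Laplace mean is the posterior mode, whose direction tends to the maximum-margin classifier as the kernel amplitude grows. Margin maximisation is the classical route to robustness, whereas EP only matches moments.

In this work we show that the suggestion is right for noise-free labels, and that the difference grows without bound with the sample size. The maximum-margin classifier protects only the worst training point. If the two classes touch anywhere, that point has a vanishing margin, and points far from the other class can be given an equally small one. EP keeps each margin comparable to the best achievable *at that point*. Our contributions are the following.

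- For every kernel and separable dataset, the exact noise-free posterior mean has margin within a factor $r+\sqrt r$ of the best possible at each training point, where $r$ is the effective dimension. Every EP fixed point achieves $O(r\sqrt{\log N})$. The linear dependence on $r$ is unavoidable (Theorem 4).
- We bound the adversarial risk of EP and of variational inference (VI) at all radii. The bound contains the derivative of the approximate log marginal likelihood with respect to the log amplitude, so it improves as that derivative is driven to zero (Theorem 6).
- For every non-degenerate analytic kernel we give a distribution on which the Laplace approximation is accurate but not robust, however its amplitude is tuned. The same holds for EP and VI with a fixed amplitude (Theorem 10).
- For the squared-exponential kernel on the line, we show that this failure needs no fine-tuning and occurs for labels drawn from the prior (Theorem 11 and Corollary 12).

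Section 2 gives background and Section 3 states the problems. Section 4 bounds variances and margins, and Section 5 derives the risk bound. Section 6 contains the negative results.

### 1.1 Related Works

Work on GP robustness has mostly analysed a given trained model (Cardelli et al., 2019; Patanè et al., 2021). Carbone et al. (2020) argue that averaging over the exact posterior cancels attack gradients in a large-data limit. Yadav et al. (2026) study the robustness of kernel machines empirically. Robust consistency and rates are known for local averaging and local polynomial rules (Bhattacharjee and Chaudhuri, 2020; Zhang et al., 2026). Kuss and Rasmussen (2005) showed experimentally that EP approximates the posterior much better than Laplace does, while Cunningham et al. (2011) showed that redundant constraints can make EP inaccurate. We know of no earlier adversarial risk bound for EP, and of no proved separation in robustness between these approximations.

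The noise-free posterior mean is the Bayes point of Herbrich et al. (2001), which Minka (2001) computed by EP. Other centres of the set of consistent classifiers were studied by Trafalis and Malyscheff (2002) and Gilad-Bachrach et al. (2004). Theorem 4(a) is a Gaussian analogue of the Minkowski–Radon inequality for centroids. The proof of Proposition 2 adapts the classical argument that the ellipsoid at the analytic centre rounds a polytope (Sonnevend, 1986). Leverage-weighted centres also appear in interior-point methods (Vaidya, 1996).

That the minimum margin is a poor proxy for robustness has been argued by Olfat and Aswani (2018). Vardi et al. (2022) proved that margin maximisation can produce non-robust ReLU networks. Theorem 10 gives a rigorous instance of a decision boundary that clings to the data, as proposed by Shamir et al. (2021).

## 2 Bayesian Classification with Gaussian Processes

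Let $k$ be a kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $H$ and feature map $\phi(x)=k(\cdot,x)$. We assume it is scaled so that
$$\|\phi(x)\|\le1,\qquad \|\phi(x)-\phi(x')\|\le|x-x'|.$$
The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\le N$, with $N\ge2$. Put $\psi_i=y_i\phi(x_i)$, and for $g\in H$ write
$$g_i=\langle g,\psi_i\rangle=y_ig(x_i).$$
We call $g$ *consistent* if all $g_i\ge0$. We assume that some $g$ has all $g_i>0$. For a strictly positive definite kernel this only requires that no input carries both labels.

The prior is $\mathcal{GP}(0,k)$ and the likelihood is $\Lambda(yf(x)/\sigma)$, with $\Lambda$ the probit or logistic link and $\sigma\le1$. This is the usual model with kernel amplitude $1/\sigma$. The value $\sigma=0$ denotes the step likelihood. For both links, $u=\Lambda'/\Lambda$ is positive, decreasing and 1-Lipschitz, and
$$u(t+t')\le e^{-t'/2}u(t)\qquad(t,t'\ge0).\tag{1}$$

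Each approximation below has latent mean $\mu(x)$ and variance $\langle\phi(x),\Sigma\phi(x)\rangle$, where
$$\mu=\sum_i\alpha_i\psi_i,\qquad \Sigma=\Big(I+\sum_i\tau_i\,\psi_i\otimes\psi_i\Big)^{-1},\qquad\alpha_i,\tau_i>0 .$$
Its optimal decision is $\operatorname{sign}\mu(x)$. Define
$$s_i^2=\langle\psi_i,\Sigma\psi_i\rangle\le1,\qquad h_i=\tau_is_i^2<1,\qquad r=\operatorname{tr}(I-\Sigma)=\sum_ih_i .$$
We call $r$ the *effective dimension*.

**Laplace approximation.** The mean is the posterior mode, so $\alpha_i=u(\mu_i/\sigma)/\sigma$.

**Variational inference.** Put $U(\xi)=u(\xi/\sigma)/\sigma$ and let $Z$ be standard normal. The stationarity equations are (Opper and Archambeau, 2009)
$$\alpha_i=\mathbb E\,U(\mu_i+s_iZ),\qquad\tau_i=-\mathbb E\,U'(\mu_i+s_iZ).\tag{2}$$

**Expectation propagation.** Here the link is probit. Write the cavity distribution of $y_if(x_i)$ as $\mathcal N(z_i\sqrt{v_i+\sigma^2},\,v_i)$. Put $\rho_i=v_i/(v_i+\sigma^2)$ and $w(z)=-u'(z)=u(z)(z+u(z))$. Moment matching (Rasmussen and Williams, 2006, Section 3.6) gives the fixed-point equations
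$$\alpha_i=\frac{u(z_i)}{\sqrt{v_i+\sigma^2}},\quad \mu_i=\sqrt{v_i+\sigma^2}\,\big(z_i+\rho_iu(z_i)\big),\quad h_i=\rho_iw(z_i),\quad s_i^2=v_i(1-h_i).\tag{3}$$
Solutions of (2) and (3) exist (Lemma 14). Our results hold for all of them.

**Marginal likelihood.** For both EP and VI, the derivative of the approximate log marginal likelihood with respect to $\log(1/\sigma)$ is
$$G=\|\mu\|^2-r=\sum_i(\alpha_i\mu_i-h_i).\tag{4}$$
For EP this is Equation (5.27) of Rasmussen and Williams (2006). For VI it follows by differentiating the Kullback–Leibler term. The proofs use (4) only as a definition.

## 3 Problem Formulation

We use the decision-invariance notion of robustness of Patanè et al. (2021), averaged over test points. Let $P$ be a distribution of $(X,Y)$ whose inputs have compact support $\mathcal X$.

**Definition 1 (Adversarial Risk and Margin).** For non-zero $g\in H$ and $\gamma\ge0$, let
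$$R_\gamma(g)=P\big(\exists x':|x'-X|\le\gamma,\ Yg(x')\le0\big),\qquad m_g(x,y)=yg(x)/\|g\| .$$

Thus $R_0$ is the test error. Since $g$ is $\|g\|$-Lipschitz, the margin is a certified radius, and $R_\gamma(g)\le P(m_g\le\gamma)$. Computing this certificate requires no search.

**Definition 2 (Admissible and Tuned Fits).** An *admissible fit* is an EP fixed point with $\sigma\in[0,1]$, or a VI stationary point with $\sigma\in[N^{-3},1]$. It is *tuned* if $G\le1$.

**Problem 1 (Pointwise Margins).** Compare $m_\mu(x_i,y_i)$ with the best margin achievable at that point,
$$m_i^*=\max\{f_i: f\text{ consistent},\ \|f\|=1\}.$$

**Problem 2 (Adversarial Risk).** For an i.i.d. sample from $P$, determine at which radii $R_\gamma(\mu)$ tends to zero under each approximation.

### 3.1 Outline of the Approach

Under the Laplace approximation, the weight $\alpha_i$ depends only on $\mu_i$. A point therefore stops repelling the boundary once its margin is slightly larger than those of the hardest points. Under EP and VI, a point keeps its influence at least until $\mu_i$ exceeds its own standard deviation $s_i$.

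We show that $s_i$ cannot be small where some consistent function is large. This bounds the margins from below, at the cost of a factor of about $\|\mu\|^2$. Tuning the amplitude gives $\|\mu\|^2\le r+1$, and the same variance bound shows that $r$ is small.

## 4 Bounding Posterior Variance and Margins

In Sections 4 and 5, $c$ and $C$ denote positive absolute constants.

### 4.1 Bounding the Posterior Variance

We first isolate the properties shared by EP and VI.

**Lemma 1.** *There is $L=C\sqrt{\log N}$ such that every admissible fit satisfies, for all $i$,*
$$h_i\le Ls_i\alpha_i+\frac1{2N},\tag{5}$$
$$\mu_i\le s_i\ \Longrightarrow\ h_i+\sigma\alpha_i\ge c,\tag{6}$$
$$\alpha_i\mu_i-h_i\le C\min(1,\sigma/s_i).\tag{7}$$
*In particular $\|\mu\|^2\le CN$. For EP with $\sigma=0$, we also have $\mu_i\ge s_i$ and $\|\mu\|^2=r$.*

*Proof.* We drop the index $i$.

*EP.* The law $\mathcal N(z,1)$ conditioned on $[0,\infty)$ has mean $z+u(z)$ and variance $1-w(z)$. Let $\chi(z)=(z+u)/\sqrt{1-w}$. A non-negative log-concave variable has standard deviation at most its mean (Barlow et al., 1963), so $\chi\ge1$.

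As $z\to-\infty$, the conditioned law rescaled by $|z|$ tends to the exponential law with its moments. Hence $\chi\to1$ and $w\to1$. As $z\to\infty$, we have $\chi-z\to0$. By continuity, $\chi(z)\le z_++C$ everywhere and $w(z)\ge c$ for $z\le1$.

By (3), $s\alpha=u\sqrt{\rho(1-\rho w)}\ge\rho u\sqrt{1-w}$, so $h\le\chi(z)s\alpha$. This gives (5) when $z\le C\sqrt{\log N}$. For larger $z$, we have $h\le w(z)\le Ce^{-z^2/4}\le1/(2N)$.

If $\mu\le s$, then $z\sqrt{v+\sigma^2}\le\sqrt v$, so $z\le1$. Now either $v\ge\sigma^2$ and $h\ge w(z)/2\ge c$, or $v<\sigma^2$ and $\sigma\alpha\ge u(1)/\sqrt2$. This proves (6).

Finally, $\alpha\mu-h=(1-\rho)zu(z)\le C\sigma^2/(s^2+\sigma^2)$, which gives (7). When $\sigma=0$, this difference vanishes and $\mu=\chi(z)s\ge s$.

*VI.* Put $\xi=\mu+sZ$. Gaussian integration by parts gives $h=-s\,\mathbb E[ZU(\xi)]$. Since $U$ is decreasing, $U(\mu)\le2\alpha$, and so $U(\xi)\le2\alpha+|Z|/\sigma^2$. Using $-Z\le t+(-Z-t)_+$ for $t>0$, we obtain
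$$h\le(t+1)s\alpha+\sigma^{-2}\,\mathbb E[Z^2;|Z|>t].$$
As $\sigma\ge N^{-3}$, the choice $t=C\sqrt{\log N}$ gives (5).

If $\mu\le s$, then $\sigma\alpha\ge u(0)\Pr(Z\le-1)$, which is (6). Finally, $\alpha\mu-h=\mathbb E[\xi U(\xi)]$. The positive part of $\xi U(\xi)$ is bounded by $C$ and has integral at most $C\sigma$, while $\xi$ has density at most $1/s$. This gives (7). ∎

The next proposition is the key step. Redundant data can make EP and VI underestimate the variance, but they cannot make it collapse.

**Proposition 2.** *For an admissible fit, put $Q=\sqrt2+2L\|\mu\|$. Then $s_i\ge m_i^*/Q$ for every $i$.*

*Proof.* Let $f$ be consistent with $\|f\|=1$, and put $q^2=\langle f,\Sigma^{-1}f\rangle$. By Cauchy–Schwarz, $0\le f_i/s_i\le q$ for all $i$. Using (5),
$$q^2=1+\sum_ih_i\frac{f_i^2}{s_i^2}\le1+Lq\sum_i\alpha_if_i+\frac{q^2}2=1+Lq\langle\mu,f\rangle+\frac{q^2}2 .$$
Hence $q^2\le2+2L\|\mu\|q$. It follows that $q\le Q$, and so $s_i\ge f_i/Q$. ∎

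Lower bounds on the variances in turn limit the effective dimension.

**Lemma 3.** *If a subspace $V\subseteq H$ satisfies $\operatorname{dist}(\psi_i,V)\le s_i/2$ for all $i$, then $r\le\frac43\dim V$.*

*Proof.* Put $b_i=\sqrt{\tau_i}\,\Sigma^{1/2}\psi_i$. Then $\|b_i\|^2=h_i$ and $\sum_ib_i\otimes b_i=I-\Sigma\preceq I$. Let $\Pi$ be the orthogonal projection onto $\Sigma^{1/2}V$. Since $\Sigma\preceq I$, we have $\|b_i-\Pi b_i\|\le\|b_i\|/2$. Therefore $\frac34r\le\sum_i\|\Pi b_i\|^2\le\operatorname{tr}\Pi=\dim V$. ∎

### 4.2 Bounding the Margins

We can now solve Problem 1. In each part below, $r=\operatorname{tr}(I-\Sigma)$ refers to the posterior under discussion, and $r\le N$.

**Theorem 4.** *Let $\sigma=0$.*

*(a) The exact posterior mean satisfies $m_\mu(x_i,y_i)\ge m_i^*/(r+\sqrt r)$ for every $i$.*

*(b) Every EP fixed point satisfies $m_\mu(x_i,y_i)\ge m_i^*/(Cr\sqrt{\log N})$ for every $i$.*

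*(c) For the squared-exponential kernel, any $N$ and any $\varepsilon>0$, there is a dataset on which every non-zero $g\in H$ has $m_g(x_i,y_i)\le(1+\varepsilon)m_i^*/N$ for some $i$.*

*Proof.* (a) We may work in the span of the $\psi_i$, since the data do not affect its complement. There the posterior is a standard Gaussian vector $F$, of density $\varphi$, conditioned on the cone $\mathcal C$ of consistent functions. Conditioning on a cone does not change the law of $\|F\|$, so $\|\mu\|^2=\operatorname{tr}(I-\Sigma)=r$.

Let $f\in\mathcal C$ with $\|f\|\le1$. For $t\ge0$ we have $\mathcal C+tf\subseteq\mathcal C$, and hence
$$\int_{\mathcal C}(g_i+tf_i)\,\varphi(g+tf)\,dg\le\int_{\mathcal C}g_i\,\varphi(g)\,dg .$$
Differentiating at $t=0$ gives
$$f_i\le\mathbb E[F_i\langle F,f\rangle]=\mu_i\langle\mu,f\rangle+\operatorname{Cov}(F_i,\langle F,f\rangle).$$
The variable $F_i$ is non-negative and log-concave, so its standard deviation is at most $\mu_i$. A standard Gaussian conditioned on a convex set has covariance at most $I$ (Brascamp and Lieb, 1976). Thus $f_i\le\mu_i(\sqrt r+1)$. Dividing by $\|\mu\|=\sqrt r$ gives the claim.

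(b) Lemma 1 and Proposition 2 give $\mu_i\ge s_i\ge m_i^*/Q$ and $\|\mu\|=\sqrt r$. Since $I-\Sigma\preceq rI$,
$$(1-r)\|\psi_i\|^2\le s_i^2\le\mu_i^2\le r\|\psi_i\|^2 .$$
So $r\ge1/2$, and therefore $Q\sqrt r\le Cr\sqrt{\log N}$.

(c) Take $k(x,x')=e^{-(x-x')^2/2}$, inputs $x_i=i\eta$ and alternating labels, and let $\eta\to0$. The functions $e^{-x^2/2}x^n/\sqrt{n!}$ form an orthonormal basis of $H$. Put $\pi_i=\prod_{j\ne i}|x_i-x_j|$. One of $\pm e^{-x^2/2}\prod_{j\ne i}(x-x_j)$ is consistent, so
$$m_i^*\ge(1-o(1))\,\pi_i/\sqrt{(N-1)!}\,.$$
It suffices to consider consistent $g=e^{-x^2/2}F(x)$ of unit norm. The mean value theorem for divided differences gives a point $\xi=O(\eta)$ with
$$\sum_i\frac{y_iF(x_i)}{\pi_i}=\frac{|F^{(N-1)}(\xi)|}{(N-1)!}\le\frac{1+o(1)}{\sqrt{(N-1)!}} .$$
The inequality is Cauchy–Schwarz in the basis above, so it is uniform in $g$. Hence $\sum_ig_i/m_i^*\le1+o(1)$. ∎

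The maximum-margin classifier has no such guarantee, even for $N=3$. Take inputs $-\eta,\eta,1$ with labels $-,+,-$. A combination of two Gaussian kernels changes sign at most once, so all three points are support vectors. The margin at $1$ is therefore at most $\eta$, although $m_3^*$ stays bounded below as $\eta\to0$.

## 5 Bounds on Adversarial Risk

From now on the data are i.i.d. from $P$. Let $n_N$ be the least positive dimension of a subspace $V\subseteq H$ with $\operatorname{dist}(\phi(x),V)\le N^{-4}$ for all $x\in\mathcal X$.

We call $k$ *analytic* if $\phi$ is a real-analytic map into $H$. The squared-exponential, rational quadratic, periodic and spectral mixture kernels are analytic. Taylor expansion on finitely many pieces then gives $n_N=O(\log^dN)$. If $\mathcal X$ lies in a compact analytic submanifold, its dimension replaces $d$. For a kernel of finite rank, such as one built from inducing points, $n_N$ is at most the rank.

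**Lemma 5.** *With probability at least $1-1/N$, every unit $g\in H$ and every $\gamma\ge0$ satisfy*
$$P(m_g\le\gamma)\le\frac2N\#\{i:g_i\le\gamma+2N^{-4}\}+\frac{Cn_N\log N}N .$$

*Proof.* On $\mathcal X$, $g$ differs from its projection onto $V$ by at most $N^{-4}$. The sets $\{(x,y):yv(x)\le t\}$, with $v\in V$ and $t\in\mathbb R$, have VC dimension at most $n_N+1$. By the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), with probability $1-1/N$ each has probability at most twice its empirical frequency plus $Cn_N\log N/N$. Apply this with $t=\gamma+N^{-4}$. ∎

**Definition 3 (Separability).** The sample is *$A$-separable* if some unit $f\in H$ has $\#\{i:f_i\le t\}\le ANt$ for all $t\ge0$.

This allows the classes to touch. The learner knows neither $f$ nor $A$.

**Theorem 6.** *With probability at least $1-1/N$ the following holds. If the sample is $A$-separable with $1\le A\le N$, then every admissible fit satisfies, for all $\gamma\ge0$,*
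$$R_\gamma(\mu)\le P(m_\mu\le\gamma)\le C\,(n_N+G_+)\log N\,\Big(A\gamma+\sqrt{\frac{A\sigma}N}+\frac1N\Big).$$
*Moreover, $G\le1$ whenever $\sigma\le N^{-3}$ and $N\ge C$.*

*Proof.* We may assume that $N$ exceeds an absolute constant, as the bound is otherwise trivial. Let $f$ be as in Definition 3. Its $j$th smallest value $f_i$ is at least $j/(AN)$. Lemma 1 gives $Q\le C\sqrt{N\log N}$, so by Proposition 2,
$$s_i\ge f_i/Q\ge2N^{-4}.$$
Lemma 3 now yields $r\le\frac43n_N$. Writing $D=n_N+G_+$, we obtain $\|\mu\|^2\le2D$ and $Q\|\mu\|\le CD\sqrt{\log N}$.

Set
$$\theta=Q\|\mu\|(\gamma+2N^{-4})+\sqrt{\sigma/(AN)} .$$
If $f_i>\theta$ and $\mu_i>s_i$, then $\mu_i>\theta/Q$, so the margin at $x_i$ exceeds $\gamma+2N^{-4}$. At most $AN\theta$ points have $f_i\le\theta$. By (6), the number of points with $f_i>\theta$ and $\mu_i\le s_i$ is at most
$$C\sum_i\Big(h_i+\frac{\sigma\alpha_if_i}\theta\Big)\le C\Big(r+\frac{\sigma\|\mu\|}\theta\Big)\le C\big(D+\sqrt{DAN\sigma}\big).$$
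Substituting both counts into Lemma 5 proves the risk bound.

Finally, (7) gives
$$G\le C\sigma Q\sum_i1/f_i\le C\sigma QAN\log N\le C\sigma N^{5/2}\log^{3/2}N,$$
which is at most one for $\sigma\le N^{-3}$ and large $N$. ∎

Consequently, on such samples, maximising the approximate marginal likelihood over the admissible range of $\sigma$ produces a tuned fit. Indeed, the first-order condition gives $G=0$ at an interior local maximum and $G\le0$ at $\sigma=1$, and the theorem covers the other endpoint.

The next lemma, proved in Appendix A, shows that separability is typical.

**Lemma 7.** *Let $1\le A\le N$.*

*(a) Suppose that some unit $f^\circ\in H$ satisfies the margin condition*
$$P(Yf^\circ(X)\le t)\le A_0t\qquad\text{for all }t\ge0.\tag{8}$$
*Then the sample is $A$-separable with probability at least $1-A_0/A$.*

*(b) Suppose that $k(x,x)=1$ and that the labels are the signs of a draw from the prior. Then, for any input distribution, the sample is $A$-separable with probability at least $1-C\sqrt{n_N}\log N/A$.*

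Taking $A=(\log N)^{d/2+2}$ solves Problem 2 for tuned fits, up to logarithms.

**Corollary 8.** *Let $k$ be analytic. In either case of Lemma 7, with probability tending to one, every tuned fit satisfies*
$$R_\gamma(\mu)\le(\log N)^{O(d)}\big(\gamma+\sqrt{\sigma/N}+1/N\big)\qquad\text{for all }\gamma\ge0 .$$

For $\sigma\le1/N$ this is $\tilde O(\gamma+1/N)$. No learning rule does better in general. For an unknown threshold on a segment, every rule has worst-case expected error of order at least $1/N$, and every classifier has adversarial risk of order at least $\gamma$.

## 6 Failure of the Laplace Approximation and of Untuned Fits

Let $k$ be analytic and fix $\sigma_0\in(0,1]$. Let $\mathcal M$ consist of the Laplace means for *all* $\sigma\in(0,1]$, together with the EP and VI means at $\sigma=\sigma_0$. Our statements hold for all of $\mathcal M$ at once, so they cover any data-dependent choice of the Laplace amplitude. Constants may now depend on $k$, $P$ and $\sigma_0$.

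We say that $P$ *has a crossing at $z$* if two conditions hold. First, it satisfies (8). Second, the law of $X$ dominates a positive multiple of length on a segment centred at $z$, whose two halves have opposite labels. Corollary 8 applies to every such $P$.

**Lemma 9.** *Suppose that $P$ has a crossing at $z$. There is $\epsilon=CN^{-1/3}\log N$ such that, with probability tending to one, the following holds for every $\mu\in\mathcal M$. Write $g=\mu/\|\mu\|=\sum_i\beta_i\psi_i$.*

*(a) At most $CN^{2/3}$ points have $g_i\le0$, and $R_0(g)\le CN^{-1/3}$.*

*(b) Each half of the segment has a correctly classified point within $\epsilon$ of $z$.*

*(c) If $g_i\ge\epsilon$, then $\beta_i\le N^{-2}$.*

*Proof.* Put $\hat g=\mu/\sigma$ and $M=\|\hat g\|$. By Lemma 13,
$$\hat g=\sigma^{-2}\sum_iu_i(\hat g_i)\psi_i,\qquad c\,u(t)\le u_i(t)\le Ce^{-ct}\quad(t\ge0),\tag{9}$$
where the $u_i$ are positive and decreasing, and $u_i=u$ for Laplace. Hence $\hat g$ minimises the convex functional $\frac{\sigma^2}2\|f\|^2+\sum_i\ell_i(f_i)$, where $\ell_i(t)=\int_t^\infty u_i$. The estimates on the sample used below follow from Chebyshev's inequality or a union bound, and do not involve the fit.

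By (8), $\sum_ie^{-cN^{1/3}f_i^\circ}\le CN^{2/3}$. Evaluating the functional at $N^{1/3}f^\circ$ shows that its minimum is at most $CN^{2/3}$. So at most $CN^{2/3}$ points have $\hat g_i\le2$. If $M\le N^4$, part (a) follows from Lemma 5.

The case $M>N^4$ arises only for Laplace, because $\sigma^2M^2\le CN^{2/3}$. Here all $\ell_i$ equal one function $\ell$, which also satisfies (1). Compare $\hat g$ with $Mf^\circ$ and use $\min_if^\circ_i\ge N^{-2}$. This gives
$$\ell(\hat g_i)\le N\ell(MN^{-2})<\ell(2MN^{-4}).$$
Thus all $g_i>2N^{-4}$, and Lemma 5 again gives (a).

For large $C'$, each half of the segment has more than $CN^{2/3}$ sample points within $C'N^{-1/3}$ of $z$. This proves (b). It also shows that $|\hat g(z)|\le C'\kappa$, where $\kappa=MN^{-1/3}$.

By (8) and the crossing, at least $cN^{2/3}$ points lie within $N^{-1/3}$ of $z$ and have $f_i^\circ\ge cN^{-1/3}$. These points have $\hat g_i\le C_1\kappa$, where $C_1=C'+1$. Therefore
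$$M\ge\langle\hat g,f^\circ\rangle\ge cN^{1/3}\sigma^{-2}u(C_1\kappa).$$
So $\sigma^{-2}u(C_1\kappa)\le C\kappa$, and in particular $\kappa\ge c$.

Now suppose that $\hat g_i\ge C_2\kappa\log N$. For Laplace, (1) gives
$$\sigma^{-2}u(\hat g_i)\le C\kappa\, e^{-(C_2\log N-C_1)\kappa/2}.$$
For $\sigma=\sigma_0$, (9) gives $\sigma^{-2}u_i(\hat g_i)\le Ce^{-cC_2\kappa\log N}$. Both bounds are at most $MN^{-2}$ when $C_2$ is large. This is (c), with $\epsilon=C_2N^{-1/3}\log N$. ∎

### 6.1 General Kernels

Call $k$ *non-degenerate* if $\phi(0)$, $\partial_1\phi(0)$ and $\phi(a)$ are linearly independent for all $a$ in a punctured ball about $0$. This holds for every analytic stationary kernel with a spectral density.

**Theorem 10.** *Let $d\ge2$, let $k$ be analytic and non-degenerate, and let $0<\varepsilon<1$. There are $c>0$ and a non-atomic distribution $P$ satisfying (8) such that, with probability tending to one, every $\mu\in\mathcal M$ has*
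$$R_0(\mu)\le CN^{-1/3}\qquad\text{and}\qquad R_{N^{-c}}(\mu)\ge1-\varepsilon .$$

*Proof.* We construct a function $g^*$, put most of the data on its zero set, and show that the normalised fits converge to its direction.

*Construction.* In the span of $\phi(0)$ and $\partial_1\phi(0)$, choose $g^0$ and $e$ with
$$g^0(0)=0,\quad\partial_1g^0(0)=1,\qquad e(0)=1,\quad\partial_1e(0)=0 .$$
Let $k^0$ be the reproducing kernel of the orthogonal complement of this span, and put $v(x)=k^0(x,x)$. The function $g^0/\sqrt v$ takes both signs on the punctured ball, which is connected. So at some point $a$ it is positive and has non-zero gradient. Put
$$\lambda=g^0(a)/v(a)>0,\qquad g^*=g^0-\lambda k^0(\cdot,a),\qquad f=g^0-2\lambda k^0(\cdot,a).$$
Both $g^*$ and $f$ vanish at $0$ and have first partial derivative one there. Also,
$$g^*(a)=0,\qquad\nabla g^*(a)=\sqrt{v(a)}\,\nabla(g^0/\sqrt v)(a)\ne0,\qquad f(a)<0 .$$

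Let $B$ be a small compact neighbourhood of $a$ in the hypersurface $\{g^*=0\}$, on which $f<0$ and $\nabla g^*\ne0$. Spread mass $1-\varepsilon$ uniformly on $B$, with label $-1$. Spread mass $\varepsilon$ uniformly on the segment $\{(t,0,\dots,0):|t|\le b\}$, with label $\operatorname{sign}t$. For small $b$, we have $yg^*\ge0$ and $yf\ge|t|/2$ on the segment. Thus $P$ has a crossing at $0$, with $f^\circ=f/\|f\|$.

*Convergence.* Let $g$ be as in Lemma 9 and put $g'=\partial_1g(0)$. Unit elements of $H$ have uniformly bounded second derivatives on compact sets. So part (b) gives $|g(0)|\le\epsilon$ and $g'\ge-C\epsilon$. By part (a), some correctly classified point of $B$ lies within $CN^{-1/(3d-3)}$ of $a$, so $g(a)\le N^{-c}$.

Consider
$$q=g'g^*+g(0)e+\eta f,\qquad\eta=K\sqrt\epsilon,$$
where $K$ is a large constant. On the segment, $q-\eta f$ agrees with $g$ to first order at $0$. Hence $y(q-g)\ge\eta|t|/2-C_1t^2$ there, which is non-negative for $|t|\le\eta/(2C_1)$. All other training points have $f_i\ge\eta/(4C_1)$, and therefore
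$$q_i\ge\eta^2/(4C_1)-C\epsilon\ge\epsilon .$$
So $q_i\ge\min(g_i,\epsilon)$ for every $i$. By part (c),
$$\langle g,q\rangle-1=\sum_i\beta_i(q_i-g_i)\ge-1/N .$$
Writing $p=\langle g,g^*\rangle$, we conclude that $g'p\ge1-C\eta$. As $g'\ge-C\epsilon$ and $p$ is bounded, both factors are positive.

On the other hand, $g^*=b_0\phi(0)+b_1\partial_1\phi(0)-\lambda\phi(a)$ for some $b_0,b_1$. Pairing with $g^*$ shows that $b_1=\|g^*\|^2$. Pairing with $g$ then gives $p\ge\|g^*\|^2g'-CN^{-c}$. Multiplying by $p$ yields $p^2\ge\|g^*\|^2(1-CN^{-c})$. After decreasing $c$, we obtain
$$\big\|g-g^*/\|g^*\|\big\|\le N^{-c}.$$

From any $x\in B$, a step of length $CN^{-c}$ along $\nabla g^*(x)$ therefore makes $g$ positive. Decreasing $c$ once more proves the bound on the adversarial risk. The bound on $R_0$ is Lemma 9(a). ∎

The set $B$ is at a fixed positive distance from every point of the other class. Its vulnerability is caused by a distant region of arbitrarily small probability.

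### 6.2 The Squared-Exponential Kernel on the Line

The distribution in Theorem 10 depends on the kernel. We now show that no such tuning is needed for $k(x,x')=e^{-(x-x')^2/2}$ on $\mathbb R$. After a crossing, the boundary runs to the far end of every gap between the classes, however wide the gap is.

**Theorem 11.** *Let $\mathcal X$ be a union of compact sets $B_0<B_1<\dots<B_J$. Suppose that $B_0$ is an interval on which $X$ has a density bounded above and below. Suppose that the label is a function of $X$, is constant on each of $B_1,\dots,B_J$, and changes a finite, non-zero number of times inside $B_0$.*

*Then, with probability tending to one, every $\mu\in\mathcal M$ has $R_0(\mu)\le CN^{-1/3}$ and the following property. Whenever the label of $B_j$ differs from the label at the right end of $B_{j-1}$, the point $\min B_j-CN^{-1/3}\log N$ receives the label opposite to that of $B_j$.*

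*Proof.* Split $\mathcal X$ into maximal runs $S_0<\dots<S_K$ of equal label. Let $z_q$ separate $S_{q-1}$ from $S_q$. It is either a crossing in $B_0$, or we take it to be the midpoint of a gap. Put $p(x)=\prod_q(x-z_q)$. By symmetry we may assume that $y=\operatorname{sign}p(x)$. Then (8) holds with $f^\circ$ proportional to $p(x)e^{-x^2/2}$, so Lemma 9 applies.

Every run contains a correctly classified point. Hence $g$ has zeros $\zeta_1<\dots<\zeta_K$, with $\zeta_q$ between a point of $S_{q-1}$ and a point of $S_q$.

*A factorisation.* Let $n\le K$, and let $b_1,\dots,b_n$ be distinct members of $\{z_1,\dots,z_K\}$. We claim that, on the convex hull of $\mathcal X$,
$$g(x)=\prod_{j\le n}(x-\zeta_j)\ \sum_i\omega_i(x)\,\beta_iy_i\prod_{l\le n}(x_i-b_l),\qquad c\le\omega_i(x)\le C.\tag{10}$$
We use the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980). It says that $\det[e^{a_jb_l}]$ is a positive constant times
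$$\Delta(a)\Delta(b)\int e^{\operatorname{tr}(\operatorname{diag}(a)\,U\operatorname{diag}(b)\,U^*)}\,dU .$$
Here $\Delta$ is the Vandermonde product and $dU$ is Haar measure on the unitary group. The integral is bounded above and below on bounded sets.

Put $F(x)=e^{x^2/2}g(x)=\sum_i\beta_iy_ie^{-x_i^2/2}e^{xx_i}$. Form the determinant of the functions $e^{b_1\cdot},\dots,e^{b_n\cdot},F$ at the points $\zeta_1,\dots,\zeta_n,x$. It equals $F(x)\det[e^{\zeta_jb_l}]$. Expanding it linearly in $F$ and applying the formula to each term gives (10).

Taking $n=K$ in (10) gives
$$g(x)=\Omega(x)\prod_{j\le K}(x-\zeta_j),\qquad cW\le\Omega(x)\le CW,\qquad W=\sum_i\beta_i|p(x_i)|.\tag{11}$$
Each $\psi_i$ is within $\min_q|x_i-z_q|\le C|p(x_i)|$ of the span of the $\phi(z_q)$. So $g$ is within $CW$ of that span. Its projection onto the span is determined by the values $g(z_q)$, which are $O(W)$ by (11). Since $\|g\|=1$, we get $W\ge c$.

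*Each run after a gap contains a point of small margin.* Let $z_q$ be a gap midpoint. Let $\tilde p$ be $p$ with the factors $x-z_q$ and $x-z_{q+1}$ removed, or only the first if $q=K$. Then $y_i\tilde p(x_i)$ has one sign on $S_q$ and the opposite sign elsewhere. Apply (10) with the roots of $\tilde p$, at $x=\zeta_K$. The sum vanishes, so its two signed parts balance, and
$$\sum_{x_i\in S_q}\beta_i\ge c\sum_i\beta_i|\tilde p(x_i)|\ge cW\ge c .$$
By Lemma 9(c), some $x_i\in S_q$ has $g_i<\epsilon$.

*Location of the zeros.* We show that $\zeta_q>\min S_q-C\epsilon$ for each gap midpoint $z_q$, by downward induction on $q$. All separators to the right of a gap midpoint are also gap midpoints. Take $x_i\in S_q$ with $g_i<\epsilon$. The zeros $\zeta_j$ with $j<q$ lie at least $c$ to its left. By induction, those with $j>q$ lie at least $c$ to its right. So (11) gives $g_i=\Omega'\,(x_i-\zeta_q)$ with $\Omega'\ge c$, and the claim follows.

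The point $\min S_q-C\epsilon$ therefore lies in $(\zeta_{q-1},\zeta_q)$. By (11), it receives the label opposite to that of $S_q$. ∎

We conclude with a separation for labels drawn from the prior.

**Corollary 12.** *For every $\varepsilon>0$ there is an input distribution on $\mathbb R$ with the following property. Draw $F$ from the squared-exponential prior and put $Y=\operatorname{sign}F(X)$. For a set of $F$ of probability at least $1-\varepsilon$, with probability tending to one over the sample:*

- *every tuned EP or VI fit has $R_\gamma(\mu)=o(1)$ at $\gamma=(\log N)^{-3}$;*
- *every $\mu\in\mathcal M$ has $R_0(\mu)=o(1)$, but $R_\gamma(\mu)\ge\frac12-\varepsilon$ at $\gamma=CN^{-1/3}\log N$.*

*Proof.* Spread mass $\varepsilon/2$ uniformly on $[0,b]$, and divide the rest equally among the points $2b,3b,\dots,(J+1)b$. Sample paths are analytic, so $F$ has finitely many zeros in $[0,b]$. As $b\to\infty$, the probability that it changes sign there tends to one, and its signs at $b,2b,\dots,(J+1)b$ become independent and uniform.

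Choose $J$ large and then $b$ large. With probability at least $1-\varepsilon$, Theorem 11 applies and at least $(1-\varepsilon)J/2$ of the atoms differ in label from their left neighbour. This gives the second claim. The first follows from Theorem 6 and Lemma 7(a), with $A=\sqrt{\log N}$ and $n_N=O(\log N)$. ∎

## 7 Conclusion

For noise-free labels, both observations of Patanè et al. (2021) have rigorous counterparts. EP and VI with a tuned amplitude are nearly optimally robust at every radius, and their robustness is certified by the margin alone. Replacing them by the Laplace approximation, or fixing the amplitude, can shrink the robust radius polynomially in $N$ while the test error still tends to zero.

Our results concern binary decisions rather than ranges of predictive probabilities. They hold at fixed points and say nothing about convergence of the EP iteration. Hyper-parameters other than the amplitude are held fixed, and the logarithmic factors grow with the intrinsic dimension of the data. We do not treat label noise, which is the main case left open.

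## Appendix A. Additional Lemmas and Proofs

**Lemma 13.** *For $0<\sigma\le1$, each of the three approximations satisfies $\sigma\alpha_i=u_i(\mu_i/\sigma)$. Here $u_i$ is continuous, positive and decreasing, with $c\,u(t)\le u_i(t)\le Ce^{-ct}$ for $t\ge0$. The constants depend only on $\sigma$, and are absolute for Laplace.*

*Proof.* We have $u(t)\le Ce^{-t/2}$ on all of $\mathbb R$. For Laplace, take $u_i=u$. For VI, take $u_i(t)=\mathbb E\,u(t+s_iZ/\sigma)$, which lies between $u(t)/2$ and $Ce^{1/(8\sigma^2)}e^{-t/2}$.

For EP, define $z(t)$ by
$$\sigma t=\sqrt{v_i+\sigma^2}\,\big(z+\rho_iu(z)\big).$$
The right side is an increasing bijection of $\mathbb R$, because $1-\rho_iw\ge1-\rho_i\ge\sigma^2/2$. Take $u_i(t)=\sigma u(z(t))/\sqrt{v_i+\sigma^2}$. For $t\ge0$ we have $z(t)\le t$, which gives the lower bound. The inequality $u(z)\le1+\max(-z,0)$ gives $z(t)\ge\sigma t/\sqrt2-1-2/\sigma^2$, and hence the upper bound. ∎

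**Lemma 14.** *VI stationary points exist for $0<\sigma\le1$, and EP fixed points exist for $0\le\sigma\le1$.*

*Proof.* On the span of the $\psi_i$, the VI objective is continuous and coercive, so it has a minimiser.

For EP, let $\sigma>0$. Given $\tau\in[0,\sigma^{-2}]^N$, compute the cavity variances $v_i$ and the functions $u_i$ of Lemma 13. Let $\mu/\sigma$ be the minimiser of the strongly convex functional $\frac{\sigma^2}2\|f\|^2+\sum_i\int_{f_i}^\infty u_i$. It determines $\alpha_i$ and $z_i$ satisfying the first two equations of (3). Set
$$\tau_i'=\frac{w(z_i)}{v_i(1-w(z_i))+\sigma^2}\in[0,\sigma^{-2}].$$
The map $\tau\mapsto\tau'$ is continuous, so it has a fixed point by Brouwer's theorem. That point also satisfies the last two equations of (3).

For $\sigma=0$, take a unit $f$ with all $f_i>0$. Uniformly in $\sigma>0$, Lemma 1 and Proposition 2 give
$$\|\mu\|^2\le CN,\qquad\alpha_i\le\|\mu\|/f_i,\qquad v_i\ge s_i^2\ge f_i^2/Q^2,\qquad\tau_i\le s_i^{-2}.$$
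A subsequential limit as $\sigma\to0$ therefore solves (3). ∎

### A.1 Proof of Lemma 7

(a) For a distribution function $\Psi$ and its empirical version $\Psi_N$, the probability that $\Psi_N(t)>\lambda\Psi(t)$ for some $t$ is at most $1/\lambda$ (Daniels, 1945). Apply this to $Yf^\circ(X)$ with $\lambda=A/A_0$.

(b) Let $V$ be the subspace defining $n_N$. The prior draw is the sum of a standard Gaussian element $\xi$ of $V$ and an independent process whose standard deviation on $\mathcal X$ is at most $N^{-4}$. Put $f=\xi/\|\xi\|$. At each input, the sign of $f$ differs from the label with probability at most $N^{-4}$. Since $f$ is uniform on the unit sphere of $V$, we also have $\Pr(|f(x_i)|\le t)\le C\sqrt{n_N}\,t$.

So, except with probability $C\sqrt{n_N}/N$, all $f_i>N^{-2}$. For each of the $O(\log N)$ dyadic values $t\in[N^{-2},1]$, Markov's inequality gives $\#\{i:|f(x_i)|\le t\}\le ANt/2$, except with probability $C\sqrt{n_N}/A$. A union bound and monotonicity in $t$ complete the proof. ∎
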